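\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\epsilon}
\newcommand{\perm}{\operatorname{perm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\post}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Two Thresholds for the Noise Sensitivity of BosonSampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalai and Kindler proved that the squared permanent of an $n\times n$ Gaussian
matrix becomes uncorrelated with its noisy version when the noise level $\eps$
is $\omega(1/n)$. They left open what happens in variation distance. For complex
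matrices we show that there are two thresholds. The distance tends to
$(1-e^{-c})/e$ at $\eps=c/n$, it tends to $1/e$ throughout
$1/n\ll\eps\ll n^{-1/3}$, and it tends to $1$ if and only if $\eps\gg n^{-1/3}$.
We prove the corresponding result for the whole BosonSampling distribution,
repeated columns included, on average over a Haar-random interferometer with any
number $m\ge n$ of modes. Here the output weights are averaged over the Gaussian
noise and then normalized. The second threshold becomes $\max(n^{-1/3},n/m)$.
\end{abstract}

\section{Introduction}

\paragraph{BosonSampling.}
Let $A$ be a complex $n\times m$ matrix with orthonormal rows. Its columns are
called modes. For a multiset $S$ of modes with multiplicities $s_1,\dots,s_m$,
put $S!=\prod_j s_j!$, and let $A_S$ contain $s_j$ copies of column $j$. The
elements of $S$ are called photons. BosonSampling \cite{AA13} is the task of
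drawing a multiset of size $n$ from the distribution
\[
P_A(S)=|\perm A_S|^2/S!.
\]

\paragraph{Noise sensitivity of Gaussian matrices.}
Let $X$ and $W$ be independent $n\times n$ matrices of independent standard
complex Gaussians, and set
\[
f(X)=|\perm X|^2,\qquad
g(X)=\E_W\big|\perm(\sqrt{1-\eps}\,X+\sqrt\eps\,W)\big|^2 .
\]
The first part of the main theorem of Kalai and Kindler \cite{KK14} says that
the correlation of $f$ and $g$ tends to zero when $n\eps\to\infty$. Correlation
can be dominated by rare matrices, and the quantity that matters for sampling is
\[
\Delta_n(\eps)=\frac{\E|f-g|}{2\,n!}.
\]
This is the variation distance between the probability densities $f/n!$ and
$g/n!$. Kalai and Kindler expected it to be bounded away from zero at noise
level $c/n$, and noted that their theorem does not imply this. We find its
limit, and we find the noise level at which the two densities become singular.

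\begin{theorem}\label{t:gauss}
Let $\eps=\eps(n)\in(0,1]$. For complex Gaussian matrices, as $n\to\infty$:

(i) $\Delta_n(\eps)\to0$ if and only if $n\eps\to0$.

(ii) If $\eps=o(n^{-1/3})$, then
\[
\Delta_n(\eps)=(1+o(1))\,\frac{1-e^{-n\eps}}{e}.
\]

(iii) $\Delta_n(\eps)\to1$ if and only if $n^{1/3}\eps\to\infty$.
\end{theorem}

So for $1/n\ll\eps\ll n^{-1/3}$, where the correlation already vanishes, the two
densities still share a fraction $1-1/e$ of their mass.

\paragraph{Noise sensitivity of BosonSampling.}
Kalai and Kindler also expected that noise $c/n$ moves the sampling distribution
itself by a constant, for every $m\ge n$. They pointed to two obstacles,
normalization and repeated columns. We prove this statement for the physical
ensemble, in which $A$ consists of $n$ rows of a Haar-random element of $U(m)$.
With $W$ now an $n\times m$ standard complex Gaussian matrix, define
\[
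P_{A,\eps}(S)=\frac1{Z\,S!}\,
\E_W\Big|\perm\big(\sqrt{1-\eps}\,A+\sqrt{\eps/m}\,W\big)_S\Big|^2 .
\]
The normalizing constant $Z$ turns out not to depend on $A$. Put
\[
\Delta_{n,m}(\eps)=\E_A\,\frac12\sum_S|P_A(S)-P_{A,\eps}(S)|,
\qquad \eps_*=\max(n^{-1/3},\,n/m).
\]

\begin{theorem}\label{t:main}
Let $m=m(n)\ge n$ and $\eps=\eps(n)\in(0,1]$. As $n\to\infty$:

(i) $\Delta_{n,m}(\eps)\to0$ if and only if $n\eps\to0$.

(ii) If $\eps=o(\eps_*)$, then
\[
\Delta_{n,m}(\eps)=(1+o(1))\,\frac{1-e^{-(1+n/m)\,n\eps}}{e}.
\]

(iii) $\Delta_{n,m}(\eps)\to1$ if and only if $\eps/\eps_*\to\infty$. In that
case $1-\Delta_{n,m}(\eps)=O(1/\log(\eps/\eps_*))$.
\end{theorem}

Theorem~\ref{t:gauss} follows by letting $m\to\infty$. The proof of
Theorem~\ref{t:main} writes the ideal probability, up to a small error, as a
product of two factors. One is an exponential random variable $\xi$. Noise
erases it at level $1/n$, and this accounts for the constant
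$\frac12\E|\xi-1|=1/e$. The other depends only on the row space of $A$. It
survives until the noise reaches $\eps_*$, and establishing this is the main
part of the work. The second threshold also has a statistical meaning.

\begin{corollary}[of the proof]\label{c:test}
Consider tests that are given a Haar-random $A$, the number $\eps$, and a single
sample from either $P_A$ or $P_{A,\eps}$. If $\eps/\eps_*\to\infty$, a test
using polynomially many arithmetic operations identifies the source with
probability $1-o(1)$. If $\eps=o(\eps_*)$, every test that uses $A$ only through
its row space has advantage $o(1)$.
\end{corollary}

Section~\ref{s:back} reviews earlier work and sets up the tools.
Section~\ref{s:proof} contains the proofs and a discussion, and
Section~\ref{s:conc} concludes. Two computations are left to the appendices.

\section{Background}\label{s:back}

\subsection{Noise sensitivity and noisy BosonSampling}

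Noise sensitivity was introduced by Benjamini, Kalai and Schramm \cite{BKS99}.
Much of the work following \cite{KK14} develops its algorithmic part, the
approximation of $g$ by polynomials of low degree. Oh, Jiang and Fefferman
\cite{OJF23} obtained a quasi-polynomial sampler for constant Gaussian noise
when $m\gg n^5$. Go and Jeong \cite{GJ26}, Lim \cite{Lim26}, and Angrisani and
Mhiri \cite{AM26} obtained polynomial samplers for constant photon loss, the
last two for all $m\ge n$.

Less is known about the distance between the noisy and ideal distributions.
Arkhipov \cite{Ar15} proved a stability result, which corresponds to
$\eps=o(1/n^2)$ according to \cite{KK14}. Shchesnovich \cite{Sh19} represented
Gaussian noise as photon loss compensated by dark counts.
Proposition~\ref{p:noise} is a version of this with repeated columns. It gives
stability for $\eps=o(1/n)$ at once, and we do not regard that half of part (i)
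as new. In the other direction, Aaronson and Arkhipov \cite{AA14} proved a
constant lower bound on the distance to the uniform distribution (our case
$\eps=1$) when $m\gg n^{5.1}$. Shchesnovich \cite{Sh21} gave lower bounds on the
distance between noisy BosonSampling and its low-order approximations. We know
of no earlier result that identifies the limit of $\Delta_{n,m}(c/n)$, the
plateau at $1/e$, or the threshold $\eps_*$.

Several of our tools come from elsewhere. Representation theory was applied to
moments of permanents in \cite{Ne21,M26}. Our mean-field distribution is a
variant of the one in \cite{TMBM14}. Comparing a quantity with its rotational
average by a second moment is the method that Du and Huang \cite{DH26} use for
the critical Sherrington--Kirkpatrick model. The scale $n^{-1/3}$ is the width
of the critical window for a rank-one spike \cite{BBP05}. Detecting a spike by
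linear statistics goes back to \cite{OMH13}, and analyzing such statistics
through a recurrence matrix is the method of \cite{BD17}.

\subsection{Noise as an urn process}

Throughout, $n$ is large, and $C$, $c$ and implied constants are absolute unless
marked otherwise. We write $(a)_k=a(a+1)\cdots(a+k-1)$ and $D^d_N=(d)_N/N!$, and
we put
\[
b=m+n,\qquad \sigma^2=\min(m,n^{4/3}),\qquad
\gamma=\frac{\sigma^2}{n^2}=\frac1{n\eps_*},\qquad \delta=n^{-1/10}.
\]
Thus $1/n\le\gamma\le n^{-2/3}$.

Let $j_1,j_2,\dots$ be a P\'olya urn sequence independent of $A$. That is, if
the first $N$ draws form the multiset $S_N$, the next draw is $j$ with
probability $(s_j+1)/(m+N)$. The sequence is exchangeable, and $S_N$ is uniform
over the $D^m_N$ multisets of size $N$. Unmarked expectations and norms refer to
$A$ and the urn. By Chebyshev's inequality (see Appendix 1), for each $M\le n$,
\begin{equation}\label{e:urn}
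\begin{split}
&\Pr[S_M\text{ has fewer than }m/4\text{ empty modes}]=O(1/n),\\
&\Pr[S_n\text{ has fewer than }n/10\text{ modes of multiplicity one}]=O(1/n).
\end{split}
\end{equation}
Put $p=D^m_nP_A(S_n)$ and $p_\eps=D^m_nP_{A,\eps}(S_n)$, so that
$\Delta_{n,m}(\eps)=\frac12\|p-p_\eps\|_1$. For a function $F(A,S_n)$ define
\[
K_kF=\E\big[\,\E[F\mid A,S_{n-k}]\ \big|\ A,S_n\big].
\]
This positive semidefinite Markov operator deletes $k$ random photons and
redraws them from the urn.

Let $a_1,\dots,a_m$ be the columns of $A$. For $|S|=N$, let $|S\rangle$ be the
corresponding unit basis vector of $\Sym^N\C^m$, and let
$v_S=A^{\otimes N}|S\rangle$. Let $\one\in\Sym^n\C^n$ be the basis vector with
all multiplicities one. If the photons of $P_A$ are listed in random order, a
sequence has probability
$|\langle\one,a_{j_1}\otimes\dots\otimes a_{j_n}\rangle|^2$. Since
$\sum_ja_ja_j^*=I$, the first $N$ of them form the multiset $S$ with probability
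\[
P^N_A(S)=\binom nN^{-1}\sum_{R\subseteq[n],\,|R|=N}|\perm A_{R,S}|^2/S!,
\]
where $A_{R,S}$ consists of the rows $R$ of $A_S$. Hence
$\E[p\mid A,S_N]=D^m_NP_A^N(S_N)$.

\begin{proposition}\label{p:noise}
We have $p_\eps=\sum_{k=0}^n\pi_kK_kp$, where
\[
\pi_k=\frac1Z\binom nk\eps^k(1-\eps)^{n-k}\prod_{i=1}^k\frac{m+n-i}m .
\]
The distribution $\pi$ lies stochastically between $\mathrm{Bin}(n,\eps)$ and
$\mathrm{Bin}(n,2\eps/(1+\eps))$.
\end{proposition}

\begin{proof}
The coefficient of $z^S$ in $\prod_i(Az)_i$ is $\perm A_S/S!$. Expand the noisy
product according to the set $R$ of rows taken from $A$, with $|R|=N=n-k$. The
coefficients of $z^T$ in $\prod_{i\notin R}(Wz)_i$ are orthogonal for distinct
$(R,T)$, and have second moment $k!/T!$. Therefore
\[
Z\,P_{A,\eps}(S)=\sum_k\binom nk(1-\eps)^{n-k}\frac{\eps^kk!}{m^k}
\sum_{|S'|=n-k}P_A^{n-k}(S')\prod_j\binom{s_j}{s'_j}.
\]
The urn moves from $S'$ to $S$ with probability
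$\prod_j\binom{s_j}{s_j'}\big/\binom{m+n-1}k$, which gives the formula. Every
factor $(m+n-i)/m$ lies in $[1,2]$, so the comparison holds even in the
likelihood ratio order.
\end{proof}

\begin{proposition}\label{p:K}
Let $F$ be real with $\|F\|_2=1$, and put
$\mathcal E=\|F-\E[F\mid A,S_{n-1}]\|_2^2$. Then
$\E[F\,K_kF]\ge(1-4\mathcal E)_+^k$ for $1\le k\le n/2$. For every $k$,
$\E[F\,K_kF]\ge(\E F)^2$.
\end{proposition}

\begin{proof}
Let $\sum_j\alpha_j=h$. An urn step from $M-1$ to $M$ photons multiplies the
expectation of $\prod_j(s_j+1)_{\alpha_j}$ by $(m+M-1+h)/(m+M-1)$. Deleting one
of $M$ photons multiplies that of $\prod_j\binom{s_j}{\alpha_j}$ by $(M-h)/M$.
So $K_k$ preserves the polynomials in $s$ of degree at most $h$. Being
self-adjoint, it acts on those orthogonal to all lower degrees as the scalar
\[
\prod_{M=n-k+1}^n\Big(1-\frac{h(m+h-1)}{M(m+M-1)}\Big).
\]
Write this scalar as $1-\mu_h$ when $k=1$. For $k\le n/2$ it is at least
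$(1-4\mu_h)_+^k$, a convex function of $\mu_h$. Since
$\mathcal E=\E[F(I-K_1)F]$, Jensen's inequality gives the first claim. The
second holds because $K_k$ is positive semidefinite and fixes constants.
\end{proof}

\subsection{Symmetric powers and moments of permanents}

\paragraph{Averaging over rotations.}
Let $\psi$ be a uniform unit vector in $\C^n$ and put
$\theta_j=|\langle a_j,\psi\rangle|^2$. For $|S|=N$ define
\[
\Lambda(S)=\frac{D^m_N}{D^n_N}\|v_S\|^2
=(m)_N\,\E_\psi\prod_j\frac{\theta_j^{s_j}}{s_j!},\qquad q=\Lambda(S_n).
\]
By Schur's lemma, $\Lambda(S)$ is the average of $D^m_NP^N_{UA}(S)$ over
$U\in U(n)$. For Haar-random $A$ the vector $\theta$ is uniform on the simplex,
so $\E_A\Lambda(S)=1$ for each $S$. The martingale $\Lambda(S_N)$ is the density
of the \emph{mean-field process}, which picks $\psi$ and then draws photons
independently from $\theta$. We write $\post{\cdot}_S$ for the average over two
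independent samples $\psi,\psi'$ from the posterior law of $\psi$ given $(A,S)$.
Their \emph{overlap} is $r=|\langle\psi,\psi'\rangle|^2$.

For $|S|\le n$, choose by a fixed rule $n$ distinct modes that contain the
support of $S$, and let $B$ be the resulting $n\times n$ submatrix of $A$. Its
law does not depend on $S$, and is invariant under $U(n)$ on both sides. Let
$\lambda$ be the spectrum of $BB^*$, and let $h_M$ be the complete symmetric
polynomial of degree $M$ in $\lambda$. This is the squared Frobenius norm of $B$
acting on $\Sym^M\C^n$. Schur orthogonality gives
\[
H_M:=\E h_M=(D^n_M)^2/D^m_M .
\]
Put $L_M=h_M/H_M$. For every fixed $S'\subseteq S$ of size $N$, averaging on
both sides gives
\begin{equation}\label{e:L}
\E_A[D^m_NP_A^N(S')\mid\lambda]=\E_A[\Lambda(S')\mid\lambda]=L_N .
\end{equation}

\paragraph{Two copies.}
We use the following classical facts \cite{GW09}. There is a decomposition
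\[
\Sym^N\C^d\otimes\Sym^N\C^d=\bigoplus_{J=0}^NV_J
\]
into inequivalent irreducible representations of $U(d)$, where $V_J$ has Young
diagram $(N+J,N-J)$. We call $J$ the \emph{spin}. The projections $\Pi_J$
commute with tensor powers of linear maps, and those with $J\equiv N\pmod2$ add
up to the projection on the symmetric square. The average of an operator $Y$
over $U(d)$ is $\sum_J\tr(\Pi_JY)\Pi_J/\dim V_J$. The character of $V_J$ is
\begin{equation}\label{e:JT}
h_{N+J}h_{N-J}-h_{N+J+1}h_{N-J-1}\qquad(h_{-1}=0).
\end{equation}
It is nonnegative at nonnegative arguments. The case $J=0$ shows that $h_M$ is
log-concave in $M$.

Put $w_J(S)=\|\Pi_J(|S\rangle\otimes|S\rangle)\|^2$. With $N=n-1$ photons,
define
\[
u^d_J=\dim V_J/(D_N^d)^2,\qquad u_J=u_J^n,\qquad \bar w_J=\E\,w_J(S_N).
\]
With $n$ photons and $d=n$, define $w_J=w_J(\one)$ and
$u_J^*=\dim V_J/(D^n_n)^2$. Finally, let
\[
\phi_a=\phi_a(J)=\int_0^J\log\frac{a+y}{a-y}\,dy
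=\sum_{k\ge1}\frac{J^{2k}}{k(2k-1)a^{2k-1}} .
\]
The series shows that $\phi_a\ge J^2/a$ and $\phi_{2n}\le\phi_n/2$. We write
$\approx$ when the logarithm of the ratio is $O(1)$ for $J\le n/2$ and
$O(\log n)$ for all $J$. The next proposition is proved in Appendix 1.

\begin{proposition}\label{p:w}
Let $N=n-1$ and $d\ge n$. Then
\[
\frac{D^d_{N+J}D^d_{N-J}}{(D^d_N)^2}\approx e^{\phi_{d+n}-\phi_n},\qquad
u_J^d\approx\frac{2J+1}n\,e^{\phi_{d+n}-\phi_n}.
\]
For $J\equiv n$ and $J\equiv N\pmod 2$ respectively,
\[
w_J\approx\frac{2J+1}n\,e^{-\phi_n/2},\qquad
\bar w_J\approx\frac{2J+1}n\,e^{(\phi_b-\phi_n)/2},
\]
and these weights vanish for the other parity. Moreover,
$w_J/u_J^*\le2+O(1/n+J^4/n^3)$ for $J\le n^{3/4}$.
\end{proposition}

\section{Noise sensitivity in variation distance}\label{s:proof}

\paragraph{The typical spin.}
Let $N=n-1$, $\Lambda=\Lambda(S_N)$ and $v=v_{S_N}$. Define
\[
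\omega_J=(D^m_N/D^n_N)^2\,\|\Pi_J(v\otimes v)\|^2,
\qquad\text{so that}\qquad\sum_J\omega_J=\Lambda^2 .
\]
Put $J_0=\lceil n^{7/10}\rceil$ and $\hat w_J=w_{J-1}+w_J+w_{J+1}$.

\begin{proposition}\label{p:spin}
(a) There is an event $\G$, determined by $\lambda$, such that
\[
\E[\Lambda;\G^c]+
\E\Big[\Big(\sum_{J\ge J_0}\Big(1+\frac{\hat w_J}{u_J}\Big)\omega_J\Big)^{1/2};
\G\Big]\le C\exp(-cn^{1/15}).
\]

(b) For every fixed $k$, $\ \E\sum_JJ^{2k}\omega_J/\Lambda\le C_k\sigma^{2k}$.
\end{proposition}

\begin{proof}
Let $y_J$ be \eqref{e:JT} divided by $h_N^2$, and let $\beta_J=\bar w_J/u_J$.
Averaging over right rotations of $B$, and then over $S_N$, gives
\begin{equation}\label{e:cond}
\E[\omega_J\mid\lambda]=L_N^2\,\beta_J\,y_J .
\end{equation}
The sum of the $y_J$ telescopes:
\[
\sum_{I\ge J}y_I=\chi_J\,\frac{L_{N+J}}{L_N}\,\frac{L_{N-J}}{L_N},\qquad
\chi_J=\frac{H_{N+J}H_{N-J}}{H_N^2}\approx e^{2\phi_{2n}-\phi_n-\phi_b}.
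\]
Let $T=\lceil n^{2/3}\rceil$. For $40\sigma\le J\le N$ put
$z_J=J^2/(400\sigma^2)$, and let $\G_J$ be the event that $L_{N+T}$, $L_{N+J}$
and $L_{N-J}$ are all at most $e^{z_J}L_N$. Each $L_M$ has mean one, so
\begin{equation}\label{e:bad}
\E[\Lambda;\G_J^c]=\E[L_N;\G_J^c]\le3e^{-z_J}.
\end{equation}
We claim that
\begin{equation}\label{e:tail}
\sum_{I\ge J}y_I\le\chi_J\exp\Big(\frac{J^2}{2b}-4z_J\Big)\qquad\text{on }\G_J .
\end{equation}
If $\sigma^2=m$ this is immediate, since then $J^2/(2b)\ge100z_J$. Suppose that
$\sigma=n^{2/3}$, so that $J\ge20T$. We have
\[
\frac{H_{N+i+1}}{H_{N+i}}=\frac{4N}{m+N+i}\Big(1+\frac{(i+1)^2}{4N(n+i)}\Big).
\]
Put $\rho=4N/(m+N)$. Multiplying these ratios, and using
$x/2\le\log(1+x)\le x$ on $[0,1]$, we get
\[
\frac{H_{N+T}}{H_N}\le\rho^Te^{T^3/n^2},\qquad
\frac{H_{N+J}}{H_N}\ge\rho^J\exp\Big(\frac{J^3}{48n^2}-\frac{J^2}{2b}\Big).
\]
Log-concavity gives $h_{N+J}/h_N\le(h_{N+T}/h_N)^{J/T}$. Hence, on $\G_J$,
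\[
\log\frac{L_{N+J}L_{N-J}}{L_N^2}\le
\frac JTz_J+\frac{JT^2}{n^2}+z_J-\frac{J^3}{48n^2}+\frac{J^2}{2b}.
\]
Each of the first three terms is at most $J^3/(400n^2)$. So the right side is at
most $J^2/(2b)-J^3/(100n^2)$, and \eqref{e:tail} follows.

For (a), take $\G=\bigcap_{J\ge J_0}\G_J$. Proposition~\ref{p:w} gives
\[
1+\hat w_J/u_J\le n^Ce^{\phi_n/2-\phi_{2n}},\qquad
\beta_J\chi_J\le n^Ce^{\phi_{2n}-\phi_n/2-\phi_b/2}.
\]
Their product is at most $n^{2C}e^{-J^2/(2b)}$. Thus
$(1+\hat w_J/u_J)\beta_Jy_J\le n^{2C}e^{-4z_J}$ on $\G$, where
$z_J\ge n^{1/15}/400$. Now apply \eqref{e:cond}, Jensen's inequality given
$\lambda$, and \eqref{e:bad}.

For (b), regard $\E[\omega_J/\Lambda]$ as a probability distribution on spins.
Any partial sum $\omega$ of the $\omega_J$ satisfies
$\omega/\Lambda\le\min(\Lambda,\sqrt\omega)$. So by (a), the spins $J\ge J_0$
have probability at most $C\exp(-cn^{1/15})$. For $J\le2J_0$ we have
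$\phi_a=J^2/a+O(1)$, whence $\beta_J\le Ce^{J^2/(2b)}$ and
$\chi_J\le Ce^{-J^2/b}$. For $40\sigma\le J\le J_0$, \eqref{e:tail} and
$\sigma^2\le b$ now give
\[
\sum_{J\le I\le J+\sigma}\beta_Iy_I\le Ce^{J/\sigma-4z_J}\qquad\text{on }\G_J.
\]
By \eqref{e:cond} and \eqref{e:bad}, the interval $[J,J+\sigma]$ has probability
at most $3e^{-z_J}+Ce^{J/(2\sigma)-2z_J}$. Summing over consecutive intervals
proves (b).
\end{proof}

\paragraph{The overlap of two posterior samples.}
Small spin means that the photons reveal little about $\psi$.

\begin{proposition}\label{p:overlap}
For $M\le n-1$ and fixed $k$, $\ \E[\Lambda(S_M)\post{r^k}_{S_M}]\le C_k\gamma^k$.
\end{proposition}

\begin{proof}
The quantity $\post{r^k}_{S_M}$ is the squared Frobenius norm of the posterior
mean of $(\psi\psi^*)^{\otimes k}$. That mean is a martingale in the mean-field
process, so it suffices to take $M=N=n-1$.

Let $\Psi=\psi^{\otimes N}\otimes\psi'^{\otimes N}$. The posterior density of
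$(\psi,\psi')$ is proportional to $|\langle v\otimes v,\Psi\rangle|^2$. For any
function $F$, the operator $\E_{\psi,\psi'}[F(r)\Psi\Psi^*]$ commutes with
$U(n)$, so it is scalar on each $V_J$. It follows that the posterior law of $r$
is a mixture with weights $\omega_J/\Lambda^2$. Its $J$th component has density
proportional to $(1-r)^{n-2}\|\Pi_J\Psi\|^2$.

In dimension two, $V_J=\det^{N-J}\otimes\Sym^{2J}\C^2$. Up to a constant,
$\|\Pi_J\Psi\|^2$ is the middle diagonal entry of the Gram matrix of
$\psi,\psi'$ in this representation. That entry is
\[
(1-r)^{N-J}\sum_i\binom Ji^2r^i .
\]
So the $J$th component is itself a mixture of the laws
$\mathrm{Beta}(i+1,\,N-J+n-1)$. Consecutive weights have ratio
\[
\frac{(J-i)^2}{(i+1)(N-J+n+i)}\le\frac{J^2}{(i+1)n}.
\]
Hence $i$ is stochastically dominated by a Poisson variable of mean $J^2/n$. The
$k$th moment of the component is therefore at most
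$\E(i+1)_k/n^k\le C_k\big((n+J^2)/n^2\big)^k$. Now use
Proposition~\ref{p:spin}(b) and $\sigma^2\ge n$.
\end{proof}

\paragraph{The influence of one photon.}
A photon may land in a mode that is already occupied. To deal with this, we
remove its whole mode and then put the mode back.

\begin{proposition}\label{p:one}
$\E\big(\sqrt q-\sqrt{\Lambda(S_{n-1})}\big)^2\le C\gamma$.
\end{proposition}

\begin{proof}
Let $j=j_n$, let $s$ be its multiplicity in $S_n$, and let $T$ be $S_n$ with all
copies of $j$ removed. Given $(j,s)$, the multiset $T$ is uniform among those of
size $M=n-s$ that avoid $j$. This is the law of $S_M$ conditioned on an event of
probability $(m-1)/(m+M-1)\ge1/2$. The value $s$ has probability at most
\[
\frac{ms}n\Big(\frac n{m+n-1}\Big)^s\le s\,(2/3)^{s-1}.
\]
Given the urn, the expectation in the statement is at most $2$. We may therefore
discard urn events of probability $O(1/n)$. By \eqref{e:urn}, we assume that
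$s\le10\log n$ and that $T$ has $d\ge m/4$ empty modes. Let $T_t$ be $T$ with
$t$ copies of $j$ added. Since $S_n=T_s$ and $S_{n-1}=T_{s-1}$, it is enough to
prove that, given $(j,s)$ and for $1\le t\le s$,
\begin{equation}\label{e:cav}
\E\Big[\big(\sqrt{\Lambda(T_t)}-\sqrt{\Lambda(T)}\big)^2;\ d\ge m/4\Big]
\le Ct^2\gamma .
\end{equation}

Fix $T$, and let $\E_T$ be expectation over $A$ with density $\Lambda(T)$. The
ratio
\[
R=\frac{\Lambda(T_t)}{\Lambda(T)}=\frac{(m+M)_t}{t!}\post{\theta_j^t}_T
\]
has mean one, so $\E_T(\sqrt R-1)^2\le\E_TR^2-1$. Let $A_0$ be the block of $A$
formed by the empty modes, and put $u=A_0^*\psi$ and $u'=A_0^*\psi'$.
Multiplying $A_0$ on the right by an element of $U(d)$ preserves both $\E_T$ and
the posterior. So we may replace $\theta_j$ by $|\langle u,\zeta\rangle|^2$,
with $\zeta$ an independent uniform unit vector in $\C^d$. Wick's formula gives
\[
\E_\zeta|\langle u,\zeta\rangle|^{2t}|\langle u',\zeta\rangle|^{2t}
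=\frac{t!^2}{(d)_{2t}}\sum_{i=0}^t\binom ti^2
|\langle u,u'\rangle|^{2i}(\|u\|\|u'\|)^{2(t-i)} .
\]
Under $\post\cdot_T$, replacing $|\langle u,u'\rangle|^2$ by $r$ can only
increase each term. To see this, put $\Sigma=(A_0A_0^*)^{\otimes i}\le I$ and
$Y=\post{\|u\|^{2(t-i)}(\psi\psi^*)^{\otimes i}}_T$. The two averages are then
$\tr(Y\Sigma Y\Sigma)$ and $\tr Y^2$. With $\kappa=(m+M)_t/(d)_t$ we obtain
\[
\E_TR^2\le\kappa^2\sum_{i=0}^t\binom ti^2
\E_T\post{r^i(\|u\|\|u'\|)^{2(t-i)}}_T .
\]
Under $\E_T\post\cdot_T$, the vector $\theta$ is Dirichlet with parameters one
plus the multiplicities of $T$. So the $k$th moment of $\|u\|^2$ is
$(d)_k/(m+M)_k$. The term $i=0$ is thus at most
\[
\kappa^2\frac{(d)_{2t}}{(m+M)_{2t}}\le(1+t/d)^t=1+O(t^2/n).
\]
Put $a=d/(m+M)\ge1/8$. Then $\kappa\le a^{-t}$, and the $k$th moment is at most
$Ca^k$ for $k\le4t$. By Cauchy--Schwarz, the term $i\ge1$ is at most
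\[
C\,64^i\binom ti^2\big(\E_T\post{r^{2i}}_T\big)^{1/2}.
\]
Average over $T$ and apply Proposition~\ref{p:overlap}. The terms with
$1\le i\le100$ contribute $O(t^2\gamma)$, since $t^2\gamma\le1$. For the other
terms use $r^{2i}\le r^{200}$. They contribute at most
$C\,256^t\gamma^{100}\le Cn^{56}\gamma^{100}\le C\gamma$. This proves
\eqref{e:cav}.
\end{proof}

We can now show that $q$ is stable. By Jensen's inequality,
$\sqrt{K_kq}\ge K_k\sqrt q$. Propositions~\ref{p:K} and~\ref{p:one}, applied to
$F=\sqrt q$, give
\begin{equation}\label{e:aff}
\E\sqrt{q\,K_kq}\ \ge\ (1-C\gamma)^k\qquad(k\le n/2).
\end{equation}
Two densities with affinity $\alpha$ are at $\ell_1$ distance at most
$2\sqrt{1-\alpha^2}$. Hence
\begin{equation}\label{e:stable}
\|q-K_kq\|_1\le C\sqrt{k\gamma}.
\end{equation}
This also holds for $k>n/2$, where $k\gamma\ge1/2$.

\paragraph{Back to the permanent.}
Let $\mathcal F$ be a set of modes determined by $S_{n-1}$. Put
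$p^{\mathcal F}=\E[p\,1_{\{j_n\in\mathcal F\}}\mid A,S_{n-1}]$, and define
$q^{\mathcal F}$ in the same way.

\begin{proposition}\label{p:comp}
$\|p^{\mathcal F}-q^{\mathcal F}\|_1\le C\delta$.
\end{proposition}

\begin{proof}
Use the notation of Proposition~\ref{p:spin}, and write $D=D^n_n$. Let $x_j$ be
the projection of $v\otimes a_j$ on $\Sym^n\C^n$, and let
$\tau=D^m_N\sum_{j\in\mathcal F}x_jx_j^*$. Then
\[
p^{\mathcal F}=\langle\one,\tau\one\rangle,\qquad
q^{\mathcal F}=\tr\tau/D\le\Lambda .
\]
Let $\Gamma$ be the posterior mean of $\psi\psi^*$. The projection on
$\Sym^n\C^n$ equals $D\,\E_\psi(\psi\psi^*)^{\otimes n}$, so
$D^m_N\langle x_j,x_k\rangle=D\Lambda\langle a_j,\Gamma a_k\rangle$. Therefore
\[
\tr\tau^2/D^2\le\Lambda^2\tr\Gamma^2=\Lambda^2\post r_{S_N}.
\]

Replace $A$ by $UA$, with $U$ Haar-random in $U(n)$. This does not change
$q^{\mathcal F}$, $\Lambda$, $\omega_J$, $\post r_{S_N}$ or $\G$. The mean of
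$p^{\mathcal F}$ over $U$ is $q^{\mathcal F}$, and its second moment is
\[
\frac1{D^2}\sum_{J\equiv n}\frac{w_J}{u_J^*}\tr\big(\Pi_J(\tau\otimes\tau)\big).
\]
By Proposition~\ref{p:w}, the terms with $J\le J_0$ add up to at most
\[
\big(1+O(n^{-1/5})\big)\frac{(\tr\tau)^2+\tr\tau^2}{D^2}.
\]
The other terms increase when $\mathcal F$ is replaced by all the modes. In that
case $\tau$ is the compression of $D^m_N\,vv^*\otimes I$, so we may trace out
the last photon in each copy. The partial trace of $w_J\Pi_J/\dim V_J$ is
positive, invariant, and has trace $w_J$. By Pieri's rule it is supported on
diagrams contained in $(n+J,n-J)$, that is, on the spins $J-1$, $J$ and $J+1$.
So these terms add up to at most $\sum_{J\ge J_0}(\hat w_J/u_J)\omega_J$.
Altogether,
\[
\E_U|p^{\mathcal F}-q^{\mathcal F}|\le
C\Lambda\big(n^{-1/5}+\post r_{S_N}\big)^{1/2}
+\Big(\sum_{J\ge J_0}\frac{\hat w_J}{u_J}\omega_J\Big)^{1/2}.
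\]
Use this bound on $\G$, and the trivial bound $2\Lambda$ on $\G^c$.
Propositions~\ref{p:spin}(a) and~\ref{p:overlap} complete the proof.
\end{proof}

Take $\mathcal F$ to be all the modes. Since conditional expectations are
contractions,
\begin{equation}\label{e:pq}
\|K_kp-K_kq\|_1\le C\delta\qquad(k\ge1).
\end{equation}
Taking $\mathcal F$ to be the empty modes produces the exponential factor.

\begin{proposition}\label{p:exp}
After adding auxiliary randomness, there are variables $\xi,\Lambda'\ge0$ with
\[
\|p-\xi\Lambda'\|_1+\|q-\Lambda'\|_1\le C\delta,\qquad
\E[\Lambda';\xi<t]\le t\quad(0\le t\le1).
\]
Moreover, $\|p-q\|_1=2/e+O(\delta)$.
\end{proposition}

\begin{proof}
If $S_n$ is exceptional for \eqref{e:urn}, put $\xi=\Lambda'=1$; this case
contributes $O(1/n)$. Otherwise pick a uniform mode $j$ of multiplicity one,
remove it to get $S'$, and put $\Lambda'=\Lambda(S')$. Each pair $(S',j)$ then
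has at most ten times its probability under the law of $(S_{n-1},j_n)$.

Fix $(S',j)$. Let $\mathcal F$ be the set of empty modes of $S'$, and let
$d=|\mathcal F|\ge m/4$. Let $\bar p$ and $\bar q$ be the averages of $p$ and
$q$ over the $d$ ways of adding a mode of $\mathcal F$ to $S'$. Because
$AA^*=I$, they depend only on the occupied columns. Given those columns, $p$ is
the squared modulus of a linear form in $a_j$, and the law of the empty block is
invariant under $U(d)$. Hence $p=\xi\bar p$, where $\xi$ is independent of the
occupied columns and $\Pr[\xi>t]=(1-t/d)^{d-1}$ for $0\le t\le d$. In
particular,
\[
\E\xi=1,\qquad \Pr[\xi<t]\le t,\qquad \E|\xi-1|=2(1-1/d)^d=2/e+O(1/n).
\]
On the nonexceptional event, $\bar p-\bar q$ has $\ell_1$ norm at most
$10\|p^{\mathcal F}-q^{\mathcal F}\|_1\le C\delta$. Both $q-\Lambda'$ and
$\bar q-\Lambda'$ have norm at most
$10\|q-\Lambda(S_{n-1})\|_1\le C\sqrt\gamma$, by Proposition~\ref{p:one}. The
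claims follow, since $\E_A\Lambda'=1$.
\end{proof}

\paragraph{Above the second threshold.}
It remains to detect noise of level $\eps\gg\eps_*$. The spectrum $\lambda$ is
enough for this.

\begin{proposition}\label{p:test}
Suppose that $\eps/\eps_*$ exceeds a large constant. There are a function $\Phi$
of $\lambda$ and a number $\Theta=\log(\eps/\eps_*)+O(1)$ such that
\[
\E[L_n(\Phi-\Theta)^2]\le C\Theta,\qquad
\E[L_N\Phi^2]\le C\Theta\quad\text{for all }N\le(1-\eps/2)n .
\]
\end{proposition}

\begin{proof}
The hypothesis forces $\alpha=m-2n\ge0$. Then $\lambda$ has density proportional
to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i(1-\lambda_i)^\alpha$ on $[0,1]^n$
\cite{Co05}. Let $e_i$, for $i\ge1-n$, be the orthonormal polynomial of degree
$n-1+i$ for the weight $(1-x)^\alpha$, with positive leading coefficient.

Multiplication by $h_N$ replaces $x^{n-1}$ by $x^{n-1+N}$ in one of the two
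Vandermonde determinants. So the law tilted by $L_N$ is the biorthogonal
ensemble of $(e_i)_{i\le0}$ and $(\tilde e_i)_{i\le0}$, where $\tilde e_i=e_i$
for $i<0$ and
\[
\tilde e_0=e_0+\sum_{k\ge1}\ell_ke_k,\qquad
\ell_k=\frac{\langle x^{n-1+N},e_k\rangle}{\langle x^{n-1+N},e_0\rangle}.
\]
By Rodrigues' formula, the inner product of $x^M$ with the polynomial of degree
$j$ is $\sqrt{2j+\alpha+1}\binom Mj\,M!\,(j+\alpha)!/(M+j+\alpha+1)!$. Hence
\[
\ell_k=\prod_{i=0}^{k-1}\frac{(N-i)_+}{n+i}\cdot\frac{m-n+i}{m+N+i}
\sqrt{1+\frac2{m+2i-1}} .
\]
In particular,
\begin{equation}\label{e:ell}
0\le\ell_k\le(N/n)^k,\qquad\text{and}\qquad
\ell_k\ge1-\frac{k^2}n-\frac{2kn}m\quad\text{if }N=n.
\end{equation}

For a real polynomial $F$, put $F_{ij}=\langle e_i,Fe_j\rangle$ and
$\Phi=\sum_{i=1}^nF(\lambda_i)-\sum_{i\le0}F_{ii}$. By Andr\'eief's identity,
\[
\E\big[L_Ne^{t\sum_iF(\lambda_i)}\big]
=\det\big(\langle e_i,e^{tF}\tilde e_j\rangle\big)_{i,j\le0}.
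\]
Differentiating at $t=0$ gives
\begin{equation}\label{e:mom}
\begin{split}
\E[L_N\Phi]&=\sum_{k\ge1}\ell_kF_{0k},\\
\E[L_N\Phi^2]&=\sum_{i\le0<j}F_{ij}^2+\sum_{k\ge1}\ell_k
\Big(\sum_{j>0}F_{0j}F_{jk}-\sum_{j\le0}F_{0j}F_{jk}\Big).
\end{split}
\end{equation}

Let $k_0=\lceil1/\eps\rceil$ and $k_1=\lfloor c/\eps_*\rfloor$, for a small
constant $c$. Put $c_k=1/k$ for $k_0\le k\le k_1$ and $c_k=0$ otherwise, and let
$\Theta=\sum_kc_k$. Define Chebyshev polynomials by
$\mathsf T_k(z+1/z)=z^k+z^{-k}$, and take
\[
F(x)=\sum_kc_k\mathsf T_k(x/a-2),\qquad a=n(m-n)/m^2 .
\]
Then $F_{ij}=0$ for $|i-j|>k_1$. We show in Appendix 2 that
\begin{equation}\label{e:toep}
F_{ij}=c_{|i-j|}+O(k_1^2/n)\qquad(|i|,|j|\le2k_1).
\end{equation}
Since $k_1^3\le n$, the errors in a row add up to $O(1)$. Substitute
\eqref{e:toep} into \eqref{e:mom}. The sum $\sum_{i\le0<j}F_{ij}^2$ is at most
$2\sum_kkc_k^2+O(1)=O(\Theta)$. Up to an error $O(\Theta)$, the sum after it is
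\[
\sum_{k,j\ge1}\ell_kc_j(c_{|k-j|}-c_{k+j})=\sum_{i,j\ge1}c_ic_j\ell_{i+j},
\]
because the terms containing $\ell_{|i-j|}$ cancel in pairs. Thus
\[
\E[L_N\Phi]=\sum_kc_k\ell_k+O(1),\qquad
\E[L_N\Phi^2]=\sum_{i,j}c_ic_j\ell_{i+j}+O(\Theta).
\]
If $N=n$, then \eqref{e:ell} gives $1-\ell_k=O(k/k_1)$ for $k\le k_1$. The mean
is then $\Theta+O(1)$, and the second moment is at most $\Theta^2+O(\Theta)$. If
$N\le(1-\eps/2)n$, the double sum is at most
$\big(\sum_{k\ge1/\eps}e^{-\eps k/2}/k\big)^2=O(1)$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{t:main}}

Write $\Delta=\Delta_{n,m}(\eps)$. By Proposition~\ref{p:noise},
\begin{equation}\label{e:pi}
1-e^{-n\eps}\le1-\pi_0\le\sum_kk\pi_k\le2n\eps .
\end{equation}
Let $\tilde q=\sum_{k\ge1}\pi_kK_kq/(1-\pi_0)$. By the same proposition and
\eqref{e:pq},
\begin{equation}\label{e:red}
\Delta=(1-\pi_0)\big(\tfrac12\|p-\tilde q\|_1+O(\delta)\big).
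\end{equation}

\paragraph{The first threshold.}
Averaging over $A\mapsto UA$ sends $p$ to $q$ and fixes $\tilde q$. So
$\|q-\tilde q\|_1\le\|p-\tilde q\|_1$, and hence
$\|p-q\|_1\le2\|p-\tilde q\|_1$. Proposition~\ref{p:exp} now gives
\[
(1-\pi_0)\Big(\frac1{2e}-O(\delta)\Big)\le\Delta\le1-\pi_0 .
\]
Together with \eqref{e:pi}, this proves (i).

\paragraph{The plateau.}
Let $\eps=o(\eps_*)$. By \eqref{e:pi}, the mean of $k$ under $\pi$, given
$k\ge1$, is $O(1+n\eps)$. So \eqref{e:stable} gives
\[
\|q-\tilde q\|_1\le C\sqrt{\gamma+\eps/\eps_*}=o(1).
\]
By \eqref{e:red} and Proposition~\ref{p:exp}, $\Delta=(1+o(1))(1-\pi_0)/e$. To
evaluate $\pi_0$ we pass to subsequences. If $n\eps\to\infty$, then $\pi_0\to0$.
If $n\eps$ is bounded, then $\pi_k/\pi_0\le(4n\eps)^k/k!$, and for fixed $k$,
\[
\pi_k/\pi_0=(1+o(1))\,\big((1+n/m)\,n\eps\big)^k/k! .
\]
In both cases $1-\pi_0=(1+o(1))(1-e^{-(1+n/m)n\eps})$. This proves (ii).

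\paragraph{The second threshold.}
Let $\eps/\eps_*\to\infty$. By \eqref{e:L}, the spectrum $\lambda$ has density
$L_n$ under $p$, and density $\sum_k\pi_kL_{n-k}$ under $p_\eps$. Under $\pi$,
the event $k<n\eps/2$ has probability $O(1/(n\eps))$. By
Proposition~\ref{p:test} and Chebyshev's inequality, the event $\Phi>\Theta/2$
has probability $1-O(1/\Theta)$ under $p$ and $O(1/\Theta)$ under $p_\eps$. So
$1-\Delta=O(1/\Theta)$.

Conversely, suppose that $\eps\le C_0\eps_*$ along a subsequence. For the rest
of the proof, constants may depend on $C_0$. By \eqref{e:pi}, the values
$k\le4C_0/\gamma$ carry at least half of $\pi$. We claim that
$\E\sqrt{q\,K_kq}\ge c$ for these $k$.

If $4C_0/\gamma\le n/2$, this is \eqref{e:aff}. Otherwise $m=O(n)$. Averaging
two copies over $U(m)$ and applying Proposition~\ref{p:w} then gives
\[
\E\Lambda(S_{n-1})^2=\sum_J\frac{\bar w_Ju_J}{u_J^m}
\le C\sum_{J\le n/2}\frac{2J+1}n\,e^{-J^2/(2b)}+n^Ce^{-n^2/(8b)}=O(1).
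\]
By H\"older's inequality $\E\sqrt{\Lambda(S_{n-1})}\ge c$, and by
Proposition~\ref{p:one} also $\E\sqrt q\ge c$. The second part of
Proposition~\ref{p:K} proves the claim.

Two densities with affinity $\alpha$ have common mass at least $\alpha^2/2$. So
$\E\min(q,K_kq)\ge2\eta$ for a constant $\eta>0$. For $1\le k\le4C_0/\gamma$,
\eqref{e:pq} and Proposition~\ref{p:exp} give
\begin{align*}
\E\min(p,K_kp)&\ge\E\min(\xi\Lambda',K_kq)-C\delta\\
&\ge\eta\big(\E\min(\Lambda',K_kq)-\E[\Lambda';\xi<\eta]\big)-C\delta
\ \ge\ \eta^2-o(1).
\end{align*}
The same bound is trivial for $k=0$. Since the minimum is concave,
$1-\Delta=\E\min(p,p_\eps)\ge\eta^2/2-o(1)$. This proves (iii). \qed

\paragraph{Proof of Theorem~\ref{t:gauss}.}
Fix $n$ and $\eps$, and let $m\to\infty$. The probability that $S_n$ has a
repeated mode tends to zero, and both $p$ and $p_\eps$ have mean one given
$S_n$. For $S$ without repetitions,
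\[
p=\frac{(m)_n}{m^n\,n!}\,f(\sqrt m\,A_S),\qquad
p_\eps=\frac{(m)_n}{Z\,m^n\,n!}\,g(\sqrt m\,A_S),
\]
and $Z\to1$. The matrix $\sqrt m\,A_S$ converges in law to $X$, and each of its
moments stays bounded. Hence $\Delta_{n,m}(\eps)\to\Delta_n(\eps)$. Now apply
Theorem~\ref{t:main} with $m(n)\ge n^2$ chosen so large that
$|\Delta_{n,m}(\eps)-\Delta_n(\eps)|\le\eps/n$. \qed

\paragraph{Proof of Corollary~\ref{c:test}.}
The first test is $\Phi>\Theta/2$. It requires the trace of a polynomial in
$BB^*$, and a centering constant given by the recurrence in Appendix 2. A test
that uses only the row space of $A$ and the sample is invariant under
$A\mapsto UA$. By \eqref{e:stable} and \eqref{e:pi}, its advantage is at most
$\sum_k\pi_k\|q-K_kq\|_1\le C\sqrt{\eps/\eps_*}$. \qed

\subsection{Discussion}

\paragraph{Sharpness.}
Both thresholds are determined with no logarithmic loss. When $\eps$ is a
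constant multiple of $\eps_*$, we show that the distance stays away from $0$ and
$1$, but we do not find its limit. When $m=O(n)$, no amount of noise makes the
distance tend to $1$.

\paragraph{Other ensembles.}
The correlation theorem of \cite{KK14} also covers real Gaussian matrices. Our
proofs use unitary invariance, so they do not cover real or Bernoulli entries.
Theorem~\ref{t:main} also needs orthonormal rows. It makes no claim about the
variant in \cite{KK14} where the whole $n\times m$ matrix is Gaussian and the
weights are divided by $\perm(AA^*)$.

\section{Conclusion}\label{s:conc}

Gaussian noise acts on Haar-random BosonSampling in two stages. At level $1/n$
it removes the exponential fluctuations of individual probabilities, which moves
the distribution by $1/e$. The dependence on the row space of the matrix is
affected only at level $\max(n^{-1/3},n/m)$. Once the noise is well above that
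level, a single sample reveals it.

\appendix

\section{Appendix 1: The weights and the urn}

\paragraph{Proof of Proposition~\ref{p:w}.}
The space $\Sym^N\C^d\otimes\Sym^N\C^d$ is the zero weight space for $SU(2)$ in
\[
\Sym^{2N}(\C^d\otimes\C^2)=\bigoplus_JV_J\otimes\Sym^{2J}\C^2 .
\]
For an element of $SU(2)$, the middle diagonal entry in $\Sym^{2J}\C^2$ is the
Legendre polynomial $\mathsf P_J(t)$, with the same $t$ for all $J$. The vector
$|S\rangle\otimes|S\rangle$ is the product over the modes of the middle vectors
of $\Sym^{2s_j}\C^2$. Therefore
\[
\sum_Jw_J(S)\mathsf P_J(t)=\prod_j\mathsf P_{s_j}(t).
\]
For $\one$ the right side is $t^n$. Its average over $S_N$ is the coefficient of
$z^N$ in $(1-2tz+z^2)^{-m/2}/D^m_N$, a multiple of a Gegenbauer polynomial. The
Legendre expansions of both are classical \cite[\S18.18]{DLMF}. For $J$ of the
right parity, and with $l=(N-J)/2$, they read
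\[
w_J=\frac{(2J+1)\,n!}{(n-J)!!\,(n+J+1)!!},\qquad
\bar w_J=\frac{2J+1}{D^m_N}\cdot
\frac{(\frac m2)_{N-l}\,(\frac{m-1}2)_l}{(\frac32)_{N-l}\;l!}.
\]
Depending on the parity, the first nonzero values are
\begin{align*}
w_0&=\frac1{n+1},&w_1&=\frac3{n+2},\\
\bar w_0&=\frac{m-1}{(N+1)(m+N-1)},&\bar w_1&=\frac{3(m-1)}{(N+2)(m+N-2)}.
\end{align*}
Write $E_a(y)=(a+y)/(a-y)$. Then
\[
\frac{w_{J+2}}{w_J}=\frac{2J+5}{2J+1}\cdot\frac1{E_{n+3/2}(J+\frac32)},\qquad
\frac{\bar w_{J+2}}{\bar w_J}=\frac{2J+5}{2J+1}\cdot
\frac{E_{m+N-3/2}(J+\frac32)}{E_{N+3/2}(J+\frac32)}.
\]
Evaluating \eqref{e:JT} at the identity gives, for any $N$,
\begin{align*}
\frac{\dim V_J}{(D^d_N)^2}
&=\frac{(2J+1)(d-1)}{(N+J+1)(d+N-J-1)}\cdot\frac{D^d_{N+J}D^d_{N-J}}{(D^d_N)^2}\\
&=\frac{(2J+1)(d-1)}{(N+1)(d+N-1)}\prod_{i=1}^J\frac{E_{d+N-1}(i)}{E_{N+1}(i)} .
\end{align*}
Take logarithms in these products. The function $\log E_a$ is increasing, and
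its integral is $\phi_a$. Replacing a sum by an integral, or shifting $a$ by a
constant, costs $O(1)$ for $J\le n/2$ and $O(\log n)$ in general. This proves
the four estimates. The factors $1/2$ come from the steps of length two.

The first nonzero value of $w_J/u_J^*$ is $2+O(1/n)$. Since
$\log E_a(y)=2y/a+O(y^3/a^3)$, a step from $J$ to $J+2$ changes the logarithm of
this ratio by
\[
(2J+3)\Big(\frac2{n+1}-\frac2{2n-1}-\frac1{n+3/2}\Big)
+O\Big(\frac{(J+1)^3}{n^3}\Big).
\]
The expression in the large brackets is $O(n^{-2})$. The total change is
therefore $O(J^2/n^2+J^4/n^3)=O(1/n+J^4/n^3)$. \qed

\paragraph{Proof of \eqref{e:urn}.}
A given mode is empty in $S_M$ with probability $(m-1)/(m+M-1)$. Two given modes
are both empty with probability at most the square of this. So the number of
empty modes has mean at least $(m-1)/2$ and variance at most $m$. In $S_n$,
\[
\Pr[s_1=1]=\frac{n(m-1)}{(m+n-1)(m+n-2)},
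\]
and $\Pr[s_1=s_2=1]=D^{m-2}_{n-2}/D^m_n=(1+O(1/n))\Pr[s_1=1]^2$. So the number
of modes of multiplicity one has mean at least $n/4$ and variance $O(n)$. \qed

\section{Appendix 2: Chebyshev polynomials of the recurrence matrix}

We prove \eqref{e:toep}. Multiplication by $x$ is tridiagonal in the orthonormal
basis for the weight $(1-x)^\alpha$. At degree $j$, its off-diagonal and
diagonal entries are \cite[\S18.9]{DLMF}
\[
\frac{j(j+\alpha)}{(2j+\alpha)\sqrt{(2j+\alpha)^2-1}}
\qquad\text{and}\qquad
\frac{2j(j+\alpha+1)+\alpha}{(2j+\alpha)(2j+\alpha+2)}.
\]
For $|j-n|\le5k_1$ these are $a(1+O(k_1/n))$ and $2a(1+O(k_1/n))$. The entries
in \eqref{e:toep} involve only this window. We may therefore replace $x/a-2$ by
a matrix $\mathcal J=\mathcal J_0+Y$ indexed by $\mathbb Z$. Here $\mathcal J_0$
is the sum of the two shifts, and $Y$ is tridiagonal with entries $O(k_1/n)$.
The $(i,j)$ entry of $\sum_kc_k\mathsf T_k(\mathcal J_0)$ is $c_{|i-j|}$.

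Put $t_k=\mathsf T_k(\mathcal J)-\mathsf T_k(\mathcal J_0)$. Then $t_0=0$,
$t_1=Y$, and $t_{k+1}=\mathcal J_0t_k-t_{k-1}+Y\mathsf T_k(\mathcal J)$. Define
$\mathsf U_i(z+1/z)=z^i+z^{i-2}+\dots+z^{-i}$. Solving the recurrence gives
\[
t_k=\mathsf U_{k-1}(\mathcal J_0)Y
+\sum_{i=1}^{k-1}\mathsf U_{k-1-i}(\mathcal J_0)\,Y\,\mathsf T_i(\mathcal J).
\]
The matrices $\mathsf U_i(\mathcal J_0)$ have entries $0$ and $1$. Let $\mu$ be
the supremum of the absolute values of the entries of $t_1,\dots,t_{k_1}$. For
$i\le k_1$, each column of $\mathsf T_i(\mathcal J)$ has $\ell_1$ norm at most
$2+3k_1\mu$. So the entries of $t_k$ are at most $Ck(k_1/n)(2+3k_1\mu)$ in
absolute value. As $k_1^3\le c^3n$ with $c$ small, this forces $k_1\mu\le1$. The
entries of $t_k$ are then $O(kk_1/n)$. Multiplying by $c_k\le1/k$ and summing
over $k\le k_1$ gives \eqref{e:toep}. \qed

\end{document}
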